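# ESTIMATION OF THE LOCATION PARAMETER OF A MALLOWS MODEL FROM ONE PERMUTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** One permutation is observed from a Mallows model on $S_n$ with a fixed, known shape parameter $\theta>0$, scaled so that the noise has a limiting density on the unit square. The location parameter is viewed as a measure on the square, and is estimated by a probability measure in the bounded Lipschitz metric. The minimax risk is shown to have order $n^{-1/6}$ for the foot rule. It is asymptotic to $\frac{\pi^2}{8}\frac{\log\log n}{\log n}$ for Spearman's rank correlation, and to $c(\theta)/\log n$ for Kendall's tau, with $c(\theta)$ given by elliptic integrals. For exponential families with a Lipschitz score and known $\theta$, a necessary and sufficient condition for consistent estimation is obtained.

*Key words and phrases.* Permutation, Mallows model, Minimax lower bound, Permanent.

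## 1. Introduction

Write $S_n$ for the permutations of $[n]:=\{1,\dots,n\}$. A Mallows model with location $\tau\in S_n$ and shape $\theta>0$ gives $\sigma\in S_n$ a probability proportional to $e^{-\theta d(\sigma,\tau)}$. Three standard choices of $d(\sigma,\tau)$ are considered here:

(a) $n^{-1}\sum_i|\sigma(i)-\tau(i)|$ (foot rule);

(b) $n^{-2}\sum_i(\sigma(i)-\tau(i))^2$ (Spearman's rank correlation);

(c) $n^{-1}\mathrm{inv}(\sigma\tau^{-1})$, where inv counts inversions (Kendall's tau).

In each case $\sigma=\xi\circ\tau$, where the law of the noise $\xi$ does not involve $\tau$. In (c) this law is $M_{n,\theta}(\xi)\propto e^{-(\theta/n)\mathrm{inv}(\xi)}$. In (a) and (b) it belongs to the family
$$Q_{n,f,\theta}(\xi)\propto\exp\Big\{\theta\sum_{j=1}^nf(j/n,\xi(j)/n)\Big\},$$
with $f(y,z)=-|y-z|$ and $f(y,z)=-(y-z)^2$ respectively.

Mukherjee [M1] showed that if $\tau$ is known, then one observation gives a $\sqrt n$ consistent estimate of $\theta$. He also raised the problem of estimating $\tau$. Regarded as measures on the unit square, $\sigma$ and $\tau$ can have mutually singular limits, so $\sigma$ itself is a poor estimate. Whether some other estimate succeeds was left open, and the published version [M2] suggests that none does unless the model is concentrated near $\tau$.

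This paper settles the problem in the weak topology used in [M1]. Consistent estimates exist in all three models, and matching lower bounds show that the best rates differ from one model to the next.

### 1.1. Viewing the location as a measure

Set $T:=[0,1]^2$ and $I_j:=((j-1)/n,j/n]$, and let $\mathcal P(T)$ be the set of probability measures on $T$. Following [HKMRS], let $L(\tau)\in\mathcal P(T)$ have density $n$ on $\bigcup_iI_i\times I_{\tau(i)}$. Both marginals of $L(\tau)$ are uniform. The bounded Lipschitz metric is
$$d_L(\mu,\nu):=\sup_{\|\psi\|_L\le1}|\mu(\psi)-\nu(\psi)|,$$
where $\|\psi\|_L$ is the sum of the supremum norm and the Euclidean Lipschitz constant.

**Definition 1.1.** For a known law of $\xi$, the minimax risk is
$$R_n:=\inf_{\hat\mu:S_n\to\mathcal P(T)}\ \max_{\tau\in S_n}\ \mathbb E\,d_L\big(\hat\mu(\xi\circ\tau),L(\tau)\big).$$

### 1.2. Main results

The first theorem decides when the location can be estimated at all.

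**Theorem 1.2.** *Let $f$ be Lipschitz on $T$, fix $\theta\in\mathbb R$, and let $\xi$ have law $Q_{n,f,\theta}$. Consider the equation*
$$\int_0^1e^{\theta f(y,z)}\psi(y)\,dy=0\quad\text{for all }z\in[0,1].\tag{1.1}$$

(a) *If $\psi=0$ is the only solution in $L^\infty[0,1]$, then $R_n\to0$.*

(b) *Otherwise $\liminf_nR_n>0$.*

The second theorem, which is the main result, gives the optimal accuracy in the three Mallows models.

**Theorem 1.3.** *Fix $\theta>0$, and let $n\to\infty$.*

(a) *For the foot rule, $n^{1/6}R_n$ is bounded away from $0$ and $\infty$.*

(b) *For Spearman's rank correlation,*
$$R_n\sim\frac{\pi^2}{8}\,\frac{\log\log n}{\log n}.$$

(c) *For Kendall's tau,*
$$R_n\sim\frac{c(\theta)}{\log n},\qquad c(\theta):=\frac{8\pi K'(K-E)}{\theta^2}.$$
*Here $K$ and $E$ are the complete elliptic integrals of the first and second kind with modulus $\kappa=\tanh(\theta/4)$, and $K'$ is that of the first kind with modulus $\sqrt{1-\kappa^2}$.*

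**Remark 1.4.** Replacing $\hat\mu$ by the nearest $L(\hat\tau)$ at most doubles the loss. Hence Theorem 1.2 and the three rates also hold for estimates with values in $S_n$. The constants in (b) and (c) are claimed only for estimates with values in $\mathcal P(T)$.

**Remark 1.5.** The individual ranks cannot be recovered. Let $\tau$ be the product of a uniformly random subset of the transpositions $(i,\,i+\lfloor n/2\rfloor)$, $i\le n/2$. Adding or removing one transposition changes the likelihood by a bounded factor, so its posterior odds are bounded. Thus $\mathbb E\sum_i|\hat\tau(i)-\tau(i)|\ge cn^2$ for every estimate $\hat\tau$.

Recovery of the location from repeated samples is studied in [Ta], [BFSZ] and [AA], and inference on $\theta$ with a known location is developed further in [MT]. The limit of $\xi\circ\tau$ is related to the composition of permutation limits (see [Go]), which suggests treating the present problem as a deconvolution. For independent errors, Wasserstein deconvolution rates are given in [DM]. The closest such result is [RW], where moment matching gives the order $\log\log n/\log n$ for uncoupled isotonic regression. That idea is also behind part (b) here.

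These results do not cover the dependent coordinates of $\xi$. The dependence is handled through permanents, which were used in [HN] to study mixtures over a uniformly random permutation. It turns out to cost only $O(\log n)$ in relative entropy, even for Kendall's tau. The lower bounds hide far more than $\log n$ independent bits in $\tau$, so this cost affects neither the rates nor the constants.

### 1.3. Outline

Section 2 states the comparison with independent coordinates as Theorem 2.1, and deduces Theorems 1.2 and 1.3 from it. Section 3 describes $c(\theta)$ for small and large $\theta$, and gives a unimodal model whose location can be estimated exactly when $\theta>0$ is not an integer. Theorem 2.1 is proved in the appendix.

## 2. Proofs of main results

Throughout, $n$ is large. The constants $C,c>0$ may depend on the model and on fixed auxiliary parameters, but not on $n$ or $\tau$.

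Each model has a positive Lipschitz density $g$ on $T$ with uniform marginals. For $Q_{n,f,\theta}$ it is the unique such density of the form $e^{\theta f(y,z)+a(y)+b(z)}$, given by [M1, Theorem 1.5]. The marginal equations show that $a,b$ can be taken Lipschitz when $f$ is. By uniqueness one can take $a=b$ when $f$ is symmetric. For $M_{n,\theta}$ it is the limiting density found in [SS], namely
$$g:=\partial_y\partial_zF_\theta=\frac{\theta e^{-\theta y-\theta z+2\theta F_\theta}}{1-e^{-\theta}},\qquad e^{-\theta F_\theta(y,z)}:=1-\frac{(1-e^{-\theta y})(1-e^{-\theta z})}{1-e^{-\theta}}.\tag{2.1}$$

Define
$$Gh(y):=\int_0^1g(y,z)h(z)\,dz,\qquad G^*h(z):=\int_0^1g(y,z)h(y)\,dy.$$
On functions of two variables these operators act on the second one. In the three Mallows models $G=G^*$. The matrix $A_{ji}:=n\int_{I_j\times I_i}g$ is doubly stochastic, and
$$nA_{ji}=g(y,z)+O(1/n)\quad\text{on }I_j\times I_i.\tag{2.2}$$
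Let $\mathbb A_n(\xi):=\prod_jA_{j\xi(j)}/\operatorname{per}A$, where per is the permanent. Write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence.

**Theorem 2.1.** (a) *If $f$ is Lipschitz, then $Q_{n,f,\theta}\le C\mathbb A_n$. For Kendall's tau with $\theta>0$, $D(M_{n,\theta}\|\mathbb A_n)\le C\log n$.*

(b) *Fix $\Lambda\ge1$. For all arrays with $\Lambda^{-1}\le u_{ji}\le\Lambda$,*
$$\mathbb E_{\mathbb A_n}\prod_ju_{j\xi(j)}\le n^C\min\Big\{\prod_j\sum_iA_{ji}u_{ji},\ \prod_i\sum_jA_{ji}u_{ji}\Big\}.$$

(c) *If $u_{ji}=1+\alpha_j\beta_i$ with $|\alpha_j|\le1/2$ and $|\beta_i|\le1$, then $n^C$ can be replaced by $C$ in* (b).

Part (a) will be used through the entropy inequality
$$\mathbb E_PW\le D(P\|Q)+\log\mathbb E_Qe^W.\tag{2.3}$$
The following lemma is the basis of all the upper bounds.

**Lemma 2.2.** *Let $V$ be an $N$ dimensional space of bounded measurable functions on $T$. For every $\tau$, with $\sigma=\xi\circ\tau$,*
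$$\mathbb E\sup_{v\in V,\ \|v\|_\infty\le1}|L(\sigma)(v)-L(\tau)(Gv)|\le C\sqrt{\frac{N+\log n}{n}}.$$

*Proof.* Put $\lambda:=\sqrt{(N+\log n)/n}$. The claim is trivial unless $\lambda\le1$. Let $v_{ji}$ be the mean of $v$ on $I_{\tau^{-1}(j)}\times I_i$, and set
$$W(v):=\sum_j\Big(v_{j\xi(j)}-\sum_iA_{ji}v_{ji}\Big).$$
By (2.2), $L(\sigma)(v)-L(\tau)(Gv)=W(v)/n+O(1/n)$ when $\|v\|_\infty\le1$. For such $v$, Theorem 2.1(b) and Hoeffding's lemma give $\mathbb E_{\mathbb A_n}e^{\pm\lambda W(v)}\le n^Ce^{n\lambda^2/2}$.

The unit ball of $V$ has a $1/2$-net of size at most $5^N$, and the supremum of $|W|$ over the ball is at most twice its maximum over the net. So (2.3) and Theorem 2.1(a) give $\lambda\,\mathbb E\sup|W|\le C(\log n+N+n\lambda^2)$, as required. $\square$

For the lower bounds the location is drawn at random. Let $p:T\to[\Lambda^{-1},\Lambda]$ be measurable, with $\int_0^1p(x,y)\,dx=1$ for every $y$. Identify $p$ with the measure $p\,dx\,dy$, and put $\gamma(p):=\|G^*p-1\|_\infty$.

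Let $X_1,\dots,X_n$ be independent of each other and of $\xi$, with densities $p_j(x):=n\int_{I_j}p(x,y)\,dy$. The *location generated by $p$* is defined by taking $\tau^{-1}(j)$ to be the rank of $X_j$. Denote the resulting law of $\sigma=\xi\circ\tau$ by $P_p$, and the uniform law on $S_n$ by $\mathbb P_n$.

**Lemma 2.3.** (a) $\mathbb E\,d_L(L(\tau),p)\le C(n^{-1/4}+\gamma(p))$.

(b) $D(P_p\|\mathbb P_n)\le C\log n+2n\gamma(p)^2$.

(c) *In the model $Q_{n,f,\theta}$, suppose that $p(x,y)=1+\beta(x)\alpha(y)$ with $|\alpha|\le1/2$, $|\beta|\le1$ and $\gamma(p)=0$. Then $P_p\le C\mathbb P_n$.*

*Proof.* (a) The mean of $\nu:=n^{-1}\sum_j\delta_{(X_j,j/n)}$ is within $1/n$ of $p$. Cut $T$ into $\lceil n^{1/4}\rceil^2$ equal squares. The $\nu$-mass of each has variance at most $1/n$ times its mean, and so $\mathbb E\,d_L(\nu,p)\le Cn^{-1/4}$.

Now move each $X_j$ to $\tau^{-1}(j)/n$, which gives a measure within $\sqrt2/n$ of $L(\tau)$. The average displacement is the $L^1$ distance between the empirical distribution functions of $(X_j)$ and $(j/n)$. The first of these has variance at most $1/n$ at every point. Its mean has density $\int p(x,y)\,dy=\int G^*p(x,z)\,dz$, which is within $\gamma(p)$ of $1$. Hence the expected displacement is at most $\gamma(p)+Cn^{-1/2}$.

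(b) Put $X_i':=X_{\xi^{-1}(i)}$. Then $\sigma^{-1}(i)$ is the rank of $X'_i$, so it suffices to compare the law $P'$ of $X'$ with Lebesgue measure on $[0,1]^n$. Let $Q'$ be the law of $X'$ when $\xi$ is drawn from $\mathbb A_n$ instead. By Theorem 2.1(b) its density satisfies
$$q(x)=\mathbb E_{\mathbb A_n}\prod_jp_j(x_{\xi(j)})\le n^C\prod_ir_i(x_i),\qquad r_i:=\sum_jA_{ji}p_j.\tag{2.4}$$
Each $r_i$ is a probability density, and $|r_i-1|\le\gamma(p)+C/n$ by (2.2). Therefore $\log\int q^2\le C\log n+2n\gamma(p)^2$. Also $D(P'\|Q')\le C\log n$ by Theorem 2.1(a) and data processing. Finally (2.3) gives
$$D(P'\|\mathrm{Leb})=D(P'\|Q')+\mathbb E_{P'}\log q\le2D(P'\|Q')+\log\int q^2.$$

(c) Using Theorem 2.1(c) in (2.4) gives $q\le C(1+C/n)^n$, which is bounded. Theorem 2.1(a) gives $P'\le CQ'$. $\square$

Parts (a) and (b) yield a version of Assouad's lemma.

**Corollary 2.4.** *For $\omega\in\{\pm1\}^N$ let $p_\omega$ be as above, with a common $\Lambda$ and with $\gamma(p_\omega)\le\gamma$. Suppose that functions $\psi_1,\dots,\psi_N$ and numbers $d_1,\dots,d_N\ge0$ satisfy, for all $\omega$,*
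$$\Big\|\sum_i\omega_i\psi_i\Big\|_L\le1,\qquad\sum_i\Big|\int_T\psi_ip_\omega-\omega_id_i\Big|\le\delta.$$
*Then*
$$R_n\ge\sum_id_i-C\Big[(\log n+n\gamma^2)\sum_id_i^2\Big]^{1/2}-\delta-C(n^{-1/4}+\gamma).$$

*Proof.* Choose $\omega$ uniformly, and let $p_\omega$ generate $\tau$. Given an estimate $\hat\mu$, let $e_i$ be the point of $[-d_i,d_i]$ nearest to $\hat\mu(\psi_i)$. Then
$$d_L(\hat\mu,p_\omega)\ge\sum_i\Big|\hat\mu(\psi_i)-\int\psi_ip_\omega\Big|\ge\sum_i(d_i-\omega_ie_i)-\delta.$$
If $\sigma$ were uniform and independent of $\omega$, one would have $\mathbb Ee^{\lambda\sum\omega_ie_i}\le e^{\lambda^2\sum d_i^2/2}$. By Lemma 2.3(b), the true law of $(\omega,\sigma)$ has divergence at most $\Delta:=C\log n+2n\gamma^2$ from that law. Applying (2.3) and optimizing over $\lambda$ gives $\mathbb E\sum\omega_ie_i\le(2\Delta\sum d_i^2)^{1/2}$. Lemma 2.3(a) completes the proof. $\square$

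From now on $J_r:=(r/m,(r+1)/m]$ for $0\le r<m$, where the integer $m$ is specified in each proof. The function $u(x)h(y)$ is written $u\otimes h$.

*Proof of Theorem 1.2.* Since $a$ and $b$ are bounded, (1.1) has a nonzero bounded solution exactly when $G^*\psi=0$ does.

(a) By the Hahn–Banach theorem, the functions $Gh$ with $h$ bounded are dense in $L^1[0,1]$. Fix $m$, and choose bounded $h_s$ with $\|Gh_s-1_{J_s}\|_1\le m^{-3}$. The second marginal of $L(\tau)$ is uniform, so Lemma 2.2 gives
$$\mathbb E\sum_{r,s}|L(\sigma)(1_{J_r}\otimes h_s)-L(\tau)(J_r\times J_s)|\le\frac1m+o(1)$$
uniformly in $\tau$. Let $\hat\tau$ minimize the sum over $\tau\in S_n$. The risk of $L(\hat\tau)$ is at most $C/m+o(1)$, and $m$ is arbitrary.

(b) Take $\psi\ne0$ with $G^*\psi=0$ and $|\psi|\le1/2$. Put $p_\lambda(x,y):=1+\lambda\cos(\pi x)\psi(y)$ for $0\le\lambda\le1$. By Lemma 2.3(c), $P_{p_\lambda}\le C_0\mathbb P_n$ with $C_0$ independent of $\lambda$. Fix a finite set of more than $2C_0$ values of $\lambda$, and $\delta>0$ such that the corresponding $p_\lambda$ are more than $2\delta$ apart.

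For any estimate the events $\{d_L(\hat\mu,p_\lambda)\le\delta\}$ are disjoint. One of them has $\mathbb P_n$-probability at most $1/(2C_0)$, and so $P_{p_\lambda}$-probability at most $1/2$. By Lemma 2.3(a), $R_n\ge\delta/2-Cn^{-1/4}$. $\square$

*Proof of Theorem 1.3(a).* Here $g(y,z)=w(y)w(z)e^{-\theta|y-z|}$. For continuous $h$, the function $U(y)=\int_0^1e^{-\theta|y-z|}h(z)\,dz$ is the unique solution of
$$\theta^2U-U''=2\theta h,\qquad U'(0)=\theta U(0),\qquad U'(1)=-\theta U(1).$$
The marginal condition says that $v:=1/w$ solves this problem for $h=w$. In particular $v$ is smooth. For $\phi\in C^2[0,1]$ put
$$H\phi:=\phi-\frac{(v^2\phi')'}{2\theta}.$$
If $\phi'(0)=\phi'(1)=0$, then $v\phi$ solves the same problem for $h=wH\phi$. Thus
$$GH\phi=\phi\quad\text{whenever }\phi'(0)=\phi'(1)=0.\tag{2.5}$$

For the upper bound take $m:=\lceil n^{1/6}\rceil$. Let $\zeta\ge0$ be smooth, even and supported in $[-1,1]$, with $\sum_{s\in\mathbb Z}\zeta(\cdot-s)=1$. For $\|\psi\|_L\le1$ set
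$$\psi_m(x,y):=\sum_{r,s=0}^m\psi(r/m,s/m)\,\zeta(mx-r)\,\zeta(my-s).$$
Then $|\psi-\psi_m|\le\sqrt2/m$, and $\partial_y\psi_m$ vanishes at $y=0,1$. The derivatives of a partition of unity sum to zero, so $|\partial_y\psi_m|\le C$ and $|\partial_y^2\psi_m|\le Cm$. Hence the functions $H\psi_m$, with $H$ acting on $y$, are bounded by $Cm$. They lie in a space of dimension at most $(m+1)^2$.

Let $\hat\tau$ minimize
$$\rho(\tau'):=\sup_{\|\psi\|_L\le1}|L(\tau')(\psi)-L(\sigma)(H\psi_m)|.$$
By (2.5) and Lemma 2.2,
$$\mathbb E\,d_L(L(\hat\tau),L(\tau))\le2\mathbb E\rho(\tau)\le\frac Cm+Cm\sqrt{\frac{m^2+\log n}{n}}\le Cn^{-1/6}.$$

For the lower bound take $m:=\lceil Mn^{1/6}\rceil$, where the constant $M$ is chosen last. Fix a smooth $\phi\ne0$ with compact support in $(0,1)$, and put $\phi_s(y):=\phi(my-s)$. For $0\le r,s<m$ set
$$u_{rs}(x,y):=\phi'(mx-r)\,m^{-2}H\phi_s(y).$$
These functions have disjoint supports and integrate to zero in $x$. They satisfy $|u_{rs}|\le C$ and $|\nabla u_{rs}|\le Cm$. Since $m^{-2}H\phi_s=-v^2\phi''(my-s)/(2\theta)+O(1/m)$, the integral of $u_{rs}^2$ has order $m^{-2}$.

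For a small constant $c_0$, apply Corollary 2.4 with
$$p_\omega:=1+c_0\sum_{r,s}\omega_{rs}u_{rs},\qquad\psi_{rs}:=\frac{c_0}{m}u_{rs},\qquad d_{rs}:=\frac{c_0^2}{m}\int u_{rs}^2.$$
Here $\delta=0$, and (2.5) allows $\gamma=Cm^{-2}$. Therefore
$$R_n\ge\frac cm-\frac{C}{m^2}\Big(\log n+\frac n{m^4}\Big)^{1/2}-C(n^{-1/4}+m^{-2})\ge\frac{c-CM^{-3}-o(1)}{m},$$
with $c,C$ independent of $M$. Taking $M$ large finishes the proof. $\square$

In the other two models there is a change of variable in which $G$ has a sharp frequency threshold. The next proposition computes the risk from that threshold.

**Proposition 2.5.** *Suppose that $G=G^*$. Let $Y:[0,\pi]\to[0,1]$ be a smooth bijection with $Y'>0$ on $(0,\pi)$, and let $t(\cdot)$ be its inverse. Let $w>0$ be Lipschitz on $[0,1]$, and let $(\log n)^{3/4}\le k_n\le C\log n$. Assume that for each $\epsilon\in(0,1/2)$ there is $\eta>0$ such that the following hold for large $n$.*

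(I) *For every integer $l\ge(1+\epsilon)k_n$, $\ \|G(\sin(lt(\cdot))/w)\|_\infty\le n^{-1/2-\eta}$.*

(II) *For every integer $1\le l\le(1-\epsilon)k_n$ there is $h_l$ with $\|h_l\|_\infty\le n^{1/2-\eta}$ and $\|Gh_l-\cos(lt(\cdot))\|_\infty\le n^{-\eta}$.*

*Then*
$$R_n\sim\frac{\pi}{2k_n}\int_0^\pi Y'(t)^2\,dt.$$

*Proof.* **Upper bound.** Put $k:=\lfloor(1-\epsilon)k_n\rfloor$ and $m:=\lceil(\log n)^2\rceil$. The distribution functions $F_r(y):=mL(\tau)(J_r\times[0,y])$ satisfy $m^{-1}\sum_rF_r(y)=y$. For $1\le l<k$ define
$$c_{rl}:=\int\cos(lt(y))\,dF_r(y),\qquad\hat c_{rl}:=mL(\sigma)(1_{J_r}\otimes h_l).$$
By (II) and Lemma 2.2, $\mathbb E|\hat c_{rl}-c_{rl}|\le n^{-\eta/2}$.

Let $B$ be the $2\pi$-periodic function equal to $(\pi-u)/2$ on $(0,2\pi)$. For distinct $s,t\in(0,\pi)$,
$$\pi1\{s\le t\}=t+B(t-s)+B(t+s).\tag{2.6}$$
By the theorem of Favard, Akhiezer and Krein [DL, Chapter 7], there is a polynomial $B_k(u)=\sum_{l<k}b_l\sin lu$ such that $e_k:=|B-B_k|$ has integral $\pi^2/(2k)$ over a period. In particular $|b_l|\le C$.

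Replace $B$ by $B_k$ in (2.6), and integrate in $s$ against $dF_r(Y(s))$. This gives the following approximation of $F_r$:
$$\tilde F_r(Y(t)):=\frac t\pi+\frac2\pi\sum_{l<k}b_lc_{rl}\sin lt.$$
Extend $Y'$ to an even $2\pi$-periodic function. The identity $m^{-1}\sum_r dF_r(y)=dy$ and Young's convolution inequality give
$$\begin{aligned}\frac1m\sum_r\|\tilde F_r-F_r\|_1&\le\frac1\pi\int_0^\pi\!\!\int_0^\pi[e_k(t-s)+e_k(t+s)]Y'(t)Y'(s)\,dt\,ds\\&=\frac1{2\pi}\int_{-\pi}^\pi\!\int_{-\pi}^\pi e_k(t-s)Y'(t)Y'(s)\,dt\,ds\le\frac{\pi}{2k}\int_0^\pi Y'^2.\end{aligned}$$

Define $\hat F_r$ like $\tilde F_r$, with $\hat c_{rl}$ in place of $c_{rl}$. As in [CFG], truncate it to $[0,1]$ and take the nondecreasing rearrangement $F_r^*$. This agrees almost everywhere with the distribution function of a probability measure $\nu_r$ on $[0,1]$. For $0<u<1$ the sets $\{F_r^*>u\}$ and $\{F_r>u\}$ are nested. So their symmetric difference has measure at most that of $\{\hat F_r>u\}$ and $\{F_r>u\}$. Integrating over $u$ gives $\|F_r^*-F_r\|_1\le\|\hat F_r-F_r\|_1$.

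The estimate $\hat\mu:=\sum_r1_{J_r}(x)\,dx\,\nu_r(dy)$ therefore satisfies
$$\mathbb E\,d_L(\hat\mu,L(\tau))\le\frac2m+\frac1m\sum_r\mathbb E\|F_r^*-F_r\|_1\le\frac\pi{2k}\int_0^\pi Y'^2+o(1/k)$$
uniformly in $\tau$. Since $\epsilon$ is arbitrary, the upper bound follows.

**Lower bound.** The square will be cut into $m^2$ cells. In each cell the mass is placed near a family of parallel curves, and one hidden bit decides whether these are shifted by half a period.

Put $k:=\lceil(1+2\epsilon)k_n\rceil$ and $m:=\lfloor k^{3/4}\rfloor$, so that $m^2/\log n\to\infty$. Let $Z$ be the $2\pi$-periodic function equal to $\pi/2-|u|$ on $[-\pi,\pi]$. It has mean zero, and $Z(u+\pi)=-Z(u)$. Fix a Fejér kernel $\Phi(u)=\sum_{|j|\le\ell}\Phi_je^{iju}\ge0$ with $\Phi_0=1$, of degree so large that the mean $\lambda$ of $\Phi Z$ is at least $\pi/2-\epsilon$. Fix a smooth $0\le\chi\le1$ with compact support in $(0,1)$ and $\int\chi^2\ge1-\epsilon$.

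For $0\le r,s<m$ and signs $\omega_{rs}$, set
$$\chi_s(t):=\chi\Big(\frac{m(t-\epsilon)}{\pi-2\epsilon}-s\Big),\qquad\vartheta:=kt+2\pi mx,$$
$$u_\omega(x,t):=\sum_{r,s}1_{J_r}(x)\chi_s(t)\big[\Phi\big(\vartheta+\pi1\{\omega_{rs}=-1\}\big)-1\big]\ \ge-1.$$

A small correction removes the low frequencies. On $0\le t\le\pi$,
$$w(Y(t))u_\omega=\sum_{1\le|j|\le\ell}a_j(x,t)e^{ij\vartheta},\qquad a_j:=\Phi_j\,w(Y(t))\sum_{r,s}1_{J_r}(x)\chi_s(t)\omega_{rs}^j.$$
Extend $a_j$ by zero to $-\pi\le t\le0$, and then periodically. It is bounded, with Lipschitz constant $O(m)$ in $t$. Its Fejér mean $\tilde a_j$ in $t$, of degree $\lfloor\epsilon k_n\rfloor$, thus differs from it by $O(m\log k/k)=o(1)$.

The function $U:=\sum_{1\le|j|\le\ell}\tilde a_je^{ij\vartheta}$ is real and bounded. Define
$$p_\omega(x,Y(t)):=1+(1-\epsilon)\frac{U(x,t)-U(x,-t)}{w(Y(t))}=1+(1-\epsilon)u_\omega(x,t)+o(1),\tag{2.7}$$
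where the error is uniform in $x,t,\omega$. Then $\epsilon/2\le p_\omega\le C$. Each $\tilde a_j$ is constant in $x$ on every $J_r$, so $\int p_\omega\,dx=1$. Also $U(x,t)-U(x,-t)$ is a combination, with bounded coefficients, of $O(k)$ functions $\sin lt$ with $l\ge(1+\epsilon)k_n$. Hence (I) gives $\gamma(p_\omega)\le n^{-1/2}$.

As test functions take
$$\psi_{rs}(x,Y(t)):=\frac{1-\epsilon}{k}\chi(mx-r)\chi_s(t)Y'(t)Z(\vartheta).$$
Their supports are disjoint and lie in $\epsilon\le t\le\pi-\epsilon$, where $Y'$ is bounded below. They are bounded by $O(1/k)$. Almost everywhere, $|\partial_x\psi_{rs}|=O(m/k)$ and $|\partial_y\psi_{rs}|\le1-\epsilon+O(m/k)$. So every signed sum has $\|\cdot\|_L\le1$.

To evaluate $\int\psi_{rs}p_\omega$, use (2.7) and $dy=Y'(t)\,dt$. The error in (2.7) contributes $o(1/(km^2))$. For fixed $x$, each remaining term is a bounded periodic function of $\vartheta$ times a function of $t$ with supremum and total variation $O(1/k)$. By integration by parts, replacing the periodic function by its mean changes the $t$-integral by $O(k^{-2})$. After integration over $J_r$ this is again $o(1/(km^2))$. Consequently
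$$\int\psi_{rs}p_\omega=\omega_{rs}d_{rs}+o\Big(\frac1{km^2}\Big),\qquad d_{rs}:=\frac{(1-\epsilon)^2\lambda}{km}\int\chi\ \int_0^\pi\chi_s^2Y'^2.$$

Thus Corollary 2.4 applies with $\delta=o(1/k)$. Since $\sum d_{rs}^2\le C/(km)^2$ and $m^2/\log n\to\infty$, all of its error terms are $o(1/k)$. It gives
$$\liminf_nkR_n\ge(1-\epsilon)^4\Big(\frac\pi2-\epsilon\Big)\int_\epsilon^{\pi-\epsilon}Y'^2.$$
Letting $\epsilon\downarrow0$ completes the proof. $\square$

*Proof of Theorem 1.3(b).* With $a:=2y-1$, $b:=2z-1$ and $\beta:=\theta/2$, the density is $g=w(y)w(z)e^{\beta ab}$. Take this $w$ in Proposition 2.5, together with
$$Y(t):=\frac{1-\cos t}{2},\qquad k_n:=\frac{\log n}{2\log\log n}.$$
For fixed $c,C>0$ one has $\lfloor ck_n\rfloor!=n^{c/2+o(1)}$ and $C^{k_n}=n^{o(1)}$.

To check (I), write
$$G\big(\sin(lt(\cdot))/w\big)(z)=\frac{w(z)}2\int_0^\pi e^{-\beta b\cos t}\sin t\,\sin lt\,dt.$$
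The function $\cos^rt\,\sin t$ is orthogonal to $\sin lt$ for $r<l-1$. So the right side is $O(\beta^{l-1}/(l-1)!)$, which is at most $n^{-(1+\epsilon)/2+o(1)}$ for $l\ge(1+\epsilon)k_n$.

To check (II), note that $\cos(lt(y))$ is a polynomial of degree $l$ in $a$, whose coefficients have absolute sum at most $3^l$. Also $1/w(y)=\int e^{\beta ab}w(z)\,dz$ is a power series in $a$ with coefficients $O(\beta^r/r!)$. Truncate this series at degree $\lfloor\epsilon k_n/2\rfloor$ and multiply by $\cos(lt(y))$. The result is a polynomial $P(a)=\sum P_ra^r$ of degree at most $(1-\epsilon/2)k_n$, with
$$\sum|P_r|\le n^{o(1)},\qquad|w(y)P(a)-\cos(lt(y))|\le n^{-\epsilon/4+o(1)}.$$

Let $h$ be the polynomial in $b$ of degree at most $d:=\lfloor k_n\rfloor$ determined by
$$\int_0^1b^rh\,dz=r!\,\beta^{-r}P_r,\qquad0\le r\le d.$$
Expand $h$ in orthonormal Legendre polynomials, whose coefficients and supremum norms are at most $C^d$. This gives $\|h\|_\infty\le n^{1/2-\epsilon/4+o(1)}$. Expanding the exponential,
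$$\Big|\int_0^1e^{\beta ab}h\,dz-P(a)\Big|\le\|h\|_\infty\sum_{r>d}\frac{\beta^r}{r!}\le n^{-\epsilon/4+o(1)}.$$
So (II) holds with $h_l:=h/w$ and $\eta=\epsilon/5$. Finally $\int_0^\pi Y'^2=\pi/8$, which gives $R_n\sim\pi^2/(16k_n)$. $\square$

*Proof of Theorem 1.3(c).* The properties of the Jacobi function sn used below can be found in [WW, Chapter 22]. With modulus $\kappa$, put
$$S(t):=\operatorname{sn}\Big(\frac{2Kt}\pi-K\Big),\qquad Y(t):=\frac12+\frac2\theta\operatorname{artanh}(\kappa S(t)),\qquad\alpha:=\frac{\pi K'}{2K}.$$
The function $S$ is even and elliptic of order two, with periods $2\pi$ and $2i\alpha$. It has simple poles at $\pm\pi/2+i\alpha$, and $S(t+i\alpha)=1/(\kappa S(t))$. On $[0,\pi]$ it increases from $-1$ to $1$, so $Y$ increases from $0$ to $1$. Differentiation and the Fourier series of sn give
$$Y'(t)=\frac{4\kappa K}{\pi\theta}\operatorname{sn}\frac{2Kt}{\pi}=\frac4\theta\sum_{j\text{ odd}}\frac{\sin jt}{\sinh j\alpha}.\tag{2.8}$$
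In particular $Y'(t)\ge c\sin t$ on $[0,\pi]$, and so $|\sin lt|/Y'(t)\le Cl$.

The main step is the identity
$$G(\sin(lt(\cdot)))(Y(s))=\lambda_l\frac{\sin ls}{Y'(s)},\qquad\lambda_l:=\frac{\pi l}{\theta\sinh l\alpha}.\tag{2.9}$$
To prove it, put $\bar y:=\theta(2y-1)/4$ and $\bar z:=\theta(2z-1)/4$. Then (2.1) can be rewritten as
$$(1-e^{-\theta})e^{-\theta F_\theta}=4e^{-\bar y-\bar z-3\theta/4}\sinh(\theta/4)\cosh\bar y\cosh\bar z\,\big(1-\kappa^{-1}\tanh\bar y\tanh\bar z\big).$$
At $y=Y(t)$, $z=Y(s)$ the last factor equals $1-\kappa S(t)S(s)$. Hence
$$g(Y(t),Y(s))Y'(t)Y'(s)=-\frac1\theta\partial_sN(t,s),\qquad N(t,s):=\partial_t\log\big(1-\kappa S(t)S(s)\big).$$

Fix $s\in(0,\pi)$ with $s\ne\pi/2$. The function $N(\cdot,s)$ is odd and has the periods of $S$. In the rectangle $[-\pi,\pi]\times[0,2\alpha]$ it has four simple poles, with residue $1$ at $\pm s+i\alpha$ and residue $-1$ at $\pm\pi/2+i\alpha$. Integrating $N(t,s)e^{ilt}$ around the rectangle gives
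$$(1-e^{-2l\alpha})\,2i\int_0^\pi N(t,s)\sin lt\,dt=4\pi i\,e^{-l\alpha}\big(\cos ls-\cos(l\pi/2)\big).$$
Differentiating in $s$ proves (2.9), and the excluded values of $s$ follow by continuity.

Now apply Proposition 2.5 with $w=1$ and $k_n:=\log n/(2\alpha)$. The right side of (2.9) is $O(l^2e^{-l\alpha})$, which gives (I).

For (II), formula (2.8) gives $Y'(s)\cos ls=\sum_{j\ge1}b_j\sin js$ with $|b_j|\le Ce^{-\alpha|j-l|}$. Put $d:=\lfloor(1-\epsilon/2)k_n\rfloor$ and
$$h_l:=\sum_{j\le d}\frac{b_j}{\lambda_j}\sin(jt(\cdot)).$$
Then $\|h_l\|_\infty\le Ce^{\alpha d}\le Cn^{1/2-\epsilon/4}$. By (2.9),
$$\|Gh_l-\cos(lt(\cdot))\|_\infty\le C\sum_{j>d}je^{-\alpha(j-l)}\le n^{-\epsilon/4+o(1)}.$$

Finally, $\int_0^K\operatorname{sn}^2=(K-E)/\kappa^2$ and (2.8) give $\int_0^\pi Y'^2=16K(K-E)/(\pi\theta^2)$. Therefore
$$R_n\sim\frac{\pi\alpha}{\log n}\cdot\frac{16K(K-E)}{\pi\theta^2}=\frac{8\pi K'(K-E)}{\theta^2\log n}.\qquad\square$$

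## 3. Two limits and an example

### 3.1. The Kendall constant for small and large $\theta$

As $\theta\to0$, one has $K-E\sim\pi\theta^2/64$ and $K'\sim\log(1/\theta)$. As $\theta\to\infty$, one has $K\sim\theta/4$, $E\to1$ and $K'\to\pi/2$. Thus
$$c(\theta)\sim\frac{\pi^2}8\log\frac1\theta\quad(\theta\to0),\qquad c(\theta)\sim\frac{\pi^2}{\theta}\quad(\theta\to\infty).$$
So for Kendall's tau a large $\theta$ makes the leading term of the risk small. For Spearman's rank correlation the leading term is the same for every fixed $\theta>0$.

### 3.2. A model which fails at the integers

Take $f(y,z)=\log(1+yz)$ and $\theta>0$. Since $\partial_y\partial_zf>0$, undoing an inversion of $\xi$ increases its probability. Hence $\tau$ is the unique mode of $\sigma$, and is identifiable for every $n$. However,
$$e^{\theta f(y,z)}=\sum_{r\ge0}\binom\theta ry^rz^r.$$
If $\theta$ is not an integer, then no coefficient vanishes. Equation (1.1) then forces all moments of $\psi$ to be zero, and so $\psi=0$. If $\theta$ is an integer, then every bounded $\psi$ orthogonal to $1,y,\dots,y^\theta$ solves (1.1). By Theorem 1.2, $R_n\to0$ if and only if $\theta\notin\{1,2,3,\dots\}$.

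## 4. Appendix: Proof of Theorem 2.1

Two classical inequalities are used. A doubly stochastic matrix has permanent at least $n!/n^n\ge e^{-n}$ ([Eg], [Fa]). A $0$–$1$ matrix with $d$ ones in every row has permanent at most $(d!)^{n/d}$ ([Br]). The first lemma is a known consequence of the latter (compare [So]).

**Lemma 4.1.** *Let $B$ be a positive $n\times n$ matrix with row sums $r_j$, and suppose that $B_{ji}\le\Lambda r_j/n$ for a fixed $\Lambda$. Then $\operatorname{per}B\le n^Ce^{-n}\prod_jr_j$.*

*Proof.* Assume that all $r_j=1$, and put $d:=\lfloor n/\Lambda\rfloor$. Every row is a convex combination of vectors with $d$ entries equal to $1/d$ and the rest zero. The permanent is linear in each row, so
$$\operatorname{per}B\le d^{-n}(d!)^{n/d}\le e^{-n}(e\sqrt d)^{n/d}\le n^Ce^{-n}.\qquad\square$$

The second lemma adapts the spectral bound of [HN] for positive semidefinite matrices. Sharper asymptotics for symmetric matrices are given in [Tr].

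**Lemma 4.2.** *Suppose that $B$ has entries in $[c/n,C/n]$, row sums $r_j$, and trace norm at most $C$. Then $\operatorname{per}B\le C'\,n!\,n^{-n}\prod_jr_j$.*

*Proof.* By Sinkhorn's theorem, $B_{ji}=d_jB'_{ji}e_i$ with $B'$ doubly stochastic and $d_j,e_i>0$. One has $d_j=\sum_iB_{ji}/e_i$ and $e_i=\sum_jB_{ji}/d_j$. So after normalizing $d_1=1$, all $d_j,e_i$ are bounded above and below. Thus $B'$ satisfies the hypotheses with other constants.

The arithmetic–geometric mean inequality gives $r_j\ge d_j\prod_ie_i^{B'_{ji}}$. Multiplying over $j$ shows that $\operatorname{per}B\le\operatorname{per}B'\prod_jr_j$.

Write $B'=U\Sigma V^{\top}$ with singular values $1=s_1\ge s_2\ge\dots$. Since all entries of $B'$ are at least $c/n$, one has $s_2\le1-c$. For a standard complex Gaussian vector $Z$, Wick's formula gives
$$\operatorname{per}B'=\mathbb E\prod_j(U\Sigma^{1/2}Z)_j\,\overline{(V\Sigma^{1/2}Z)_j}.$$
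By the arithmetic–geometric mean inequality again, this is at most
$$\mathbb E\Big(\frac1n\sum_ks_k|Z_k|^2\Big)^n=\frac{n!}{n^n}\sum_{a_1+\dots+a_n=n}\prod_ks_k^{a_k}\le\frac{n!}{n^n}\prod_{k\ge2}\frac1{1-s_k}.$$
The last product is bounded, because $s_2\le1-c$ and $\sum s_k\le C$. $\square$

The third lemma deals with Kendall's tau, whose probabilities are not products over the coordinates.

**Lemma 4.3.** *For $\theta>0$ and $g$ as in (2.1), $D(M_{n,\theta}\|\mathbb A_n)\le C\log n$.*

*Proof.* Expectations are taken under $M_{n,\theta}$. By (2.2) and Lemma 4.1 applied to $A$,
$$D(M_{n,\theta}\|\mathbb A_n)\le\mathbb E\log M_{n,\theta}(\xi)+n\log n-n-n\,\mathbb EL(\xi)(\log g)+C\log n.$$
It therefore suffices to prove
$$\mathbb E\log M_{n,\theta}(\xi)+n\log n-n\le n\int_Tg\log g+C\log n,\tag{4.1}$$
$$\mathbb EL(\xi)(\log g)\ge\int_Tg\log g-C/n.\tag{4.2}$$

Put $q:=e^{-\theta/n}$. The values $\xi(1),\xi(2),\dots$ can be generated in order: when $r$ values remain, the $i$-th smallest is chosen with probability $q^{i-1}(1-q)/(1-q^r)$. This probability equals $\int_{I_i}\rho_{r/n}$, where $\rho_x(s):=\theta e^{-\theta s}/(1-e^{-\theta x})$ on $[0,x]$.

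Set $\mathcal E(x):=\int_0^x\rho_x\log\rho_x$. The function $\mathcal E(x)+\log x$ extends smoothly to $[0,1]$. So Jensen's inequality on each $I_i$, followed by Stirling's formula, gives
$$\mathbb E\log M_{n,\theta}(\xi)+n\log n\le\sum_{r=1}^n\mathcal E(r/n)=n\int_0^1\mathcal E+O(\log n).$$
From (2.1),
$$\partial_yF_\theta=\frac{1-e^{-\theta(z-F_\theta)}}{1-e^{-\theta(1-y)}},\qquad\text{and hence}\qquad g=\rho_{1-y}(z-F_\theta)\,(1-\partial_zF_\theta).$$
Split $\log g$ according to these two factors. In the first term substitute $s=z-F_\theta$ with $y$ fixed, and in the second substitute $v=1-\partial_zF_\theta$ with $z$ fixed. This yields
$$\int_Tg\log g=\int_0^1\mathcal E+\int_0^1\log v\,dv=\int_0^1\mathcal E-1,$$
and (4.1) follows.

For (4.2), fix $0\le b\le n$ and let $N_a:=\#\{j\le a:\xi(j)\le b\}$. Given the first $a$ values, $N_{a+1}=N_a+1$ with probability $(1-q^{b-N_a})/(1-q^{n-a})$. Therefore
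$$\mathbb E(q^{N_{a+1}}-q^b)=\frac{q^{a+1}-q^n}{q^a-q^n}\,\mathbb E(q^{N_a}-q^b),$$
and iterating gives
$$\mathbb Eq^{N_a}=1-\frac{(1-q^a)(1-q^b)}{1-q^n}=e^{-\theta F_\theta(a/n,b/n)}.$$

Let $F_\xi$ be the distribution function of $L(\xi)$, so that $F_\xi(a/n,b/n)=N_a/n$. Jensen's inequality gives $\mathbb EF_\xi\ge F_\theta$ on the grid, and so $\mathbb EF_\xi\ge F_\theta-2/n$ on $T$. Both distributions have uniform marginals, which implies $\int F_\theta\,dF_\xi=\int F_\xi\,dF_\theta$. The formula for $g$ in (2.1) now gives
$$L(\xi)(\log g)-\int_Tg\log g=2\theta\int_T(F_\xi-F_\theta)\,dF_\theta.$$
Taking expectations proves (4.2). $\square$

*Proof of Theorem 2.1.* (a) For Lipschitz $f$, (2.2) shows that $\prod_jnA_{j\xi(j)}$ is within constant factors of $\prod_jg(j/n,\xi(j)/n)$. The latter is proportional to $Q_{n,f,\theta}(\xi)$, so $Q_{n,f,\theta}\le C\mathbb A_n$. The claim for Kendall's tau is Lemma 4.3.

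(b) The expectation equals $\operatorname{per}B/\operatorname{per}A$, where $B_{ji}:=A_{ji}u_{ji}$. Apply Lemma 4.1 to $B$ and to its transpose, and use $\operatorname{per}A\ge e^{-n}$.

(c) Here $B=A+\operatorname{diag}(\alpha)A\operatorname{diag}(\beta)$. By Lemma 4.2 for $B$ and its transpose, and $\operatorname{per}A\ge n!/n^n$, it is enough to bound the trace norm of $A$.

For $1\le d\le n$, divide the columns into at most $d$ consecutive blocks of length at most $\lceil n/d\rceil$, and replace each column by the first one in its block. The new matrix has rank at most $d$. Since $g$ is Lipschitz, it is within $C/d$ of $A$ in Frobenius norm. So the singular values of $A$ satisfy $\sum_{k>d}s_k^2\le Cd^{-2}$, and hence $\sum_{d<k\le2d}s_k\le Cd^{-1/2}$. Summing over $d=1,2,4,\dots$ and using $s_1=1$ completes the proof. $\square$
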